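# Coexistence, minimum viable populations, and lost yield in harvested two-species Ricker models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the long term yield of two interacting species often drives the less valuable one extinct. We ask how much yield is lost if both species must stay above a minimum viable population $\varepsilon$ at all times. We treat competitive and predator-prey Ricker models with constant interaction coefficients and bounded i.i.d. growth rates. We assume that the growth rate of the target species always exceeds $1$, and that the second species has a fluctuating growth rate and can be made to recover.

Below a critical price of the second species, we find the best yield compatible with coexistence and the rate at which it is approached as $\varepsilon\to0$. If the second species has a negative invasion rate at the maximum sustainable yield of the first, the gap is asymptotic to $\Lambda/\ln^2\varepsilon$, where $\Lambda$ is explicit and independent of the price. If the invasion rate is positive, the gap has the order of an explicit power of $\varepsilon$.

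For competitors that satisfy the assumptions in both roles there are two critical prices. Strictly between them, a stationary strategy under which both species persist attains the best coexistence yield, and the gap is at most a power of $\varepsilon$.

## 1. Introduction

A central difficulty in managing an ecosystem is that yield and diversity pull in different directions. For a single species in a random environment, the classical solution is to harvest down to a fixed escapement (Reed 1978, 1979). With several species, optimal harvesting tends to remove those that interfere with the valuable ones (Mendelssohn 1980, Matsuda & Abrams 2006). Hening (2021) made this explicit for stochastic Ricker models. Combining yield formulas with the invasion rates of stochastic persistence theory (Schreiber et al. 2011, Benaïm & Schreiber 2019), he found that the best proportional strategy often harvests the predator, or one competitor, to extinction.

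Suppose that this outcome is forbidden. Persistence alone is a weak requirement, since it allows a species to visit arbitrarily low densities. We therefore require both species to stay above a level $\varepsilon$ in every year, and we ask what this guarantee costs.

Minimum biomass constraints are the starting point of viability theory. De Lara et al. (2012) compute catches that can be guaranteed under such constraints in deterministic two-species models, and Hilborn et al. (2012) estimate the yield forgone to protect weak stocks in a real fishery. For the stochastic harvesting of interacting species there are approximation and near-optimality results (Nguyen & Yin 2017, Hening et al. 2019). To our knowledge, the dependence of the optimal stochastic yield on $\varepsilon$ has not been determined before. We optimize over all strategies that depend on the past.

**A second species of low value.** We work under Assumption 2.1, which makes the relevant escapements of the target species self-sustaining and lets the second species recover. Below a critical price, the supremum of the yields compatible with coexistence is an explicit number $B$, and no persistent strategy attains it. Let $r_0$ be the invasion rate of the second species when the first is held at its maximum sustainable yield. Theorem 3.1 shows that the floor $\varepsilon$ costs a further

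- $(\Lambda+o(1))/\ln^2\varepsilon$ if $r_0<0$;
- an amount of order $1/\ln^2\varepsilon$ if $r_0=0$;
- an amount of order $\varepsilon^{\theta/(1+\theta)}$ if $r_0>0$, where $\theta\in(0,\infty]$ is a Cramér exponent.

Inverse square laws are known for the control of queues and batteries (Berry & Gallager 2002, Srivastava & Koksal 2013), and the log density of the rare species plays the part of such a buffer. Our strategy for $r_0\le0$ borrows the drift of Brownian motion conditioned to stay in an interval (Knight 1969). The resulting correction has the same form as the one Brunet & Derrida (1997) found for fronts with a cutoff. The additional difficulty here is that our buffer has no given upper wall. At high densities the second species earns revenue and the problem is fully two-dimensional. We show that this region does not affect $\Lambda$ at any subcritical price.

**Two valuable competitors.** If Assumption 2.1 holds with either competitor as the target, there are two critical prices, which may coincide. Theorem 6.1 shows that strictly between them a persistent stationary strategy is optimal, and that the floor costs at most a power of $\varepsilon$. Together, the two theorems cover all prices but the critical ones. We do not treat predators priced above the critical price.

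## 2. The harvested Ricker model

### 2.1. Harvesting and conservation

Let $Y_t=(Y_t^1,Y_t^2)$ be the return in year $t$, $X_t$ the escapement, and $h_t=Y_t-X_t$ the harvest. Superscripts on $X,Y,h,\rho$ label species, and inequalities between vectors are coordinatewise. The dynamics is
$$
\begin{aligned}
Y^1_{t+1}&=X^1_t\exp\big(\rho^1_{t+1}-\alpha X^1_t-aX^2_t\big),\\
Y^2_{t+1}&=X^2_t\exp\big(\rho^2_{t+1}-bX^1_t-cX^2_t\big).
\end{aligned}\tag{2.1}
$$
We abbreviate this as $Y_{t+1}=F(X_t,\xi_{t+1})$, with $F_i(x,\xi)=x_if_i(x,\xi)$. Here $\alpha,a,c>0$ and $b$ are constants, and the vectors $\xi_t=(\rho_t^1,\rho_t^2)$ are i.i.d. and bounded. Their two coordinates may be dependent. Let $\rho^i_-$ be the essential infimum of $\rho^i$.

**Assumption 2.1.** *We have $\rho^1_->1$ and $\sigma^2:=\operatorname{Var}\rho^2>0$, and one of the following holds.*

- **(C)** *Competition: $b>0$ and $\rho^2_->0$.*
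- **(P)** *Predation: $b<0$, $\;-|b|/\alpha\le\mathbb E\rho^2<0$, and $\rho^2_-+|b|\rho^1_-/\alpha>0$.*

The condition $\rho_-^1>1$ is weaker than the condition $\rho^1\ge2$ that Hening (2021, Section 4.1) uses to obtain a self-sustaining threshold. The last inequality in each case says that some self-sustaining level of species 1 lets a rare species 2 grow in every environment.

Fix $Y_0\in(0,\infty)^2$ and let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. A *strategy* is an adapted process with $0<X_t\le Y_t$. Since $xe^{-x}$ is bounded, there is a box $\mathcal S=(0,K_1]\times(0,K_2]$ that contains $Y_0$ and is mapped into itself by $F$. Fix $M$ with $|\ln f_i|\le M$ on $\mathcal S$.

Write $\langle U\rangle_T=T^{-1}\sum_{t<T}\mathbb EU_t$. If $\beta\ge0$ is the relative price of species 2, the long term yield is
$$
H_\beta=\liminf_{T\to\infty}\langle h^1+\beta h^2\rangle_T=\liminf_{T\to\infty}\langle G_\beta(X)\rangle_T,
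$$
where
$$
G_\beta(x)=\mathbb EF_1(x,\xi)-x_1+\beta\big(\mathbb EF_2(x,\xi)-x_2\big).
$$
The two averages differ by a telescoping term of order $1/T$.

A strategy is *conserving* if $t^{-1}\ln Y_t^i\to0$ in probability for $i=1,2$. This only excludes exponentially fast extinction, so it holds whenever the system is stochastically persistent in probability. A strategy is *$\varepsilon$-safe* if $X_t^i\ge\varepsilon$ almost surely for all $t$ and $i$. Set
$$
V_0(\beta)=\sup_{\text{conserving}}H_\beta,\qquad V_\varepsilon(\beta)=\sup_{\varepsilon\text{-safe}}H_\beta .
$$
Our goal is to estimate $V_0(\beta)-V_\varepsilon(\beta)$.

Below, $C$ and $c_0$ are positive constants that may change from line to line. They do not depend on $\varepsilon$, $T$ or the strategy, unless a subscript says so. We write $\asymp$ for two-sided bounds up to such constants.

### 2.2. The loss function

The mean yield of species 1 alone at escapement $w$ is
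$$
g(w)=w\big(e^{-\alpha w}\,\mathbb Ee^{\rho^1}-1\big).
$$
The derivative $g'$ decreases strictly from a positive value to $-1$ on $[0,1/\alpha]$, and is below $-1$ afterwards. Hence $g$ has a unique maximizer $w_0\in(0,1/\alpha)$.

The mean per-capita growth rate of species 2 is $r(x)=\mathbb E\rho^2-bx_1-cx_2$. Define
$$
r_0=r(w_0,0),\qquad w_*=\begin{cases}w_0&\text{if }r_0\ge0,\\ \mathbb E\rho^2/b&\text{if }r_0<0,\end{cases}\qquad B=g(w_*),\qquad\lambda=\frac{g'(w_*)}{b}.
$$
Thus $w_*$ maximizes $g$ subject to $r(w,0)\ge0$. By Assumption 2.1, $w_*\in(0,1/\alpha]$. We have $\lambda=0$ if $r_0\ge0$ and $\lambda>0$ if $r_0<0$. In both cases $\lambda r(w_*,0)=0$.

**Lemma 2.1.** *Let $q=B-G_0-\lambda r$ and $\Delta=x_1-w_*$. On $\mathcal S$ we have $q(x)\asymp\Delta^2+x_2$ and*
$$
-C|\Delta|^3\le q(x)-\tfrac12|g''(w_*)|\Delta^2\le C(|\Delta|^3+x_2).
$$

*Proof.* We have $q=q_1+q_2$, where
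$$
q_1=g(w_*)+g'(w_*)\Delta-g(x_1),\qquad q_2=x_1e^{-\alpha x_1}(1-e^{-ax_2})\,\mathbb Ee^{\rho^1}+\lambda cx_2 .
$$
The shape of $g'$ gives $q_1>0$ on $[0,K_1]\setminus\{w_*\}$. Since $g''(w_*)<0$, it follows that $q_1\asymp\Delta^2$. Also $0\le q_2\le Cx_2$, with $q_2\ge c_0x_2$ when $x_1\ge w_*/2$. This proves the first claim. The second is Taylor's formula for $q_1$. ∎

Put
$$
Z_t=\ln\frac{Y_t^2}{K_2},\qquad \tilde Z_t=\ln\frac{X_t^2}{K_2},\qquad m_t=Z_t-\tilde Z_t,\qquad \zeta_t=\rho_t^2-\mathbb E\rho^2 .
$$
Then $Z_{t+1}=\tilde Z_t+r(X_t)+\zeta_{t+1}$. We call $Q_t=q(X_t)+\lambda m_t\ge0$ the *loss* in year $t$. From the definitions,
$$
\mathbb E\big[h_t^1+Y^1_{t+1}-Y^1_t+\lambda(Z_{t+1}-Z_t)\mid\mathcal F_t\big]=B-Q_t.\tag{2.2}
$$
Whenever $\mathbb EZ_T/T\to0$, and in particular for safe strategies, this gives
$$
B-H_\beta=\limsup_{T\to\infty}\langle Q-\beta h^2\rangle_T.\tag{2.3}
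$$

### 2.3. Rebuilding the populations

By Assumption 2.1 we can choose $w^\circ>0$ and $\hat w$ with
$$
\rho^2_--bw^\circ>0,\qquad \max(w^\circ,1/\alpha)<\hat w<\rho^1_-/\alpha .
$$
Take $\gamma,\delta>0$ so small that $I:=[w_*e^{-\gamma/2},w_*e^{\gamma/2}]\subset(0,\hat w]$ and, for $x_2\le\delta$,
$$
f_1(x,\xi)\ge e^\gamma\ \text{ if }x_1\le\hat w,\qquad f_2(x,\xi)\ge e^\gamma\ \text{ if }x_1=w^\circ.\tag{2.4}
$$
In particular,
$$
X_t\in I\times(0,\delta]\quad\Longrightarrow\quad Y^1_{t+1}\ge\max I.\tag{2.5}
$$
So while species 2 is rare, the escapement of species 1 can be moved freely within $I$.

*Holding at* $w\le\hat w$ means using $X_t=(Y_t^1\wedge w,\,Y_t^2\wedge\delta)$. A year of holding has loss at most $C$. Starting from $y$, after $n$ such years we have $Y^1\ge w\wedge e^{\gamma n}y_1$.

**Lemma 2.2.** *There is $\delta_1\in(0,\delta]$, and for each $J\ge1$ a constant $C_J$, with the following property. From any $y\in\mathcal S$ with $y_1\ge w_*$, at most $C_J$ years of holding lead to*
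$$
Y\ge(\hat w,\ \delta_1\wedge Jy_2).
$$
*During these years $X\ge(w^\circ\wedge w_*,\ y_2/C_J)$.*

*Proof.* Choose $n_0$ with $e^{\gamma n_0}(w^\circ\wedge w_*)\ge\hat w$, and $n$ with $e^{\gamma n-2Mn_0}\ge J$. Hold at $w^\circ$ for $n_0+n$ years, and then at $\hat w$ for $n_0$ years. In any year $X^2$ shrinks by at most a factor $e^M$. In each of the middle $n$ years it grows by a factor at least $e^\gamma$ or reaches $\delta$. The claim follows with $\delta_1=\delta e^{-Mn_0}$. ∎

We call this procedure a *rescue*. Holding at $\hat w$, followed by a rescue, leads from $Y_0$ to $Y\ge(\hat w,\delta_1)$ in a fixed number of years, and is $\varepsilon$-safe for small $\varepsilon$. The strategies constructed in Sections 4 and 5.1 and in Appendix A begin in this way.

## 3. The cost of a minimum viable population

**Proposition 3.1.** *Under Assumption 2.1 there is $\beta_c\in(0,\infty)$ such that $V_0(\beta)=B$ for $\beta\le\beta_c$ and $V_0(\beta)>B$ for $\beta>\beta_c$. If $\beta<\beta_c$, any conserving strategy with $H_\beta=B$ has $\liminf_T\langle X^2\rangle_T=0$, and so is not persistent in probability.*

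*Proof.* Take $w$ near $w_*$ and a small $\delta'>0$ with $r(w,\delta')\ge0$, and use
$$
X_t=(Y^1_t\wedge w,\ Y^2_t\wedge\delta').\tag{3.1}
$$
After a bounded time $X^1_t=w$. From then on $\ln Y^2_{t+1}\ge\ln(Y^2_t\wedge\delta')+\zeta_{t+1}$, so
$$
\ln Y_t^2\ge-C_{\delta'}-2\max_{j\le t}|\zeta_1+\dots+\zeta_j|=o(t)\quad\text{a.s.}
$$
The strategy is therefore conserving. Its yield from species 1 is at least $G_0(w,\delta')$, which can be made arbitrarily close to $B$. Hence $V_0\ge B$.

For any conserving strategy, $T^{-1}\sum_{t<T}\ln f_2(X_t,\xi_{t+1})$ is bounded and is at least $T^{-1}\ln(Y^2_T/Y^2_0)$. Therefore
$$
\liminf_T\langle r(X)\rangle_T\ge0.\tag{3.2}
$$
For small $\beta$, Lemma 2.1 gives $G_\beta\le G_0+C\beta x_2\le B-\lambda r$, and so $V_0(\beta)=B$.

Holding at $w^\circ$ forever is conserving and eventually gives $h_t^2\ge(e^\gamma-1)\delta$. Thus $V_0(\beta)\to\infty$ as $\beta\to\infty$. Since $V_0$ is nondecreasing and $K_2$-Lipschitz, $\beta_c$ exists.

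Finally, let $H_\beta=B$ with $\beta<\beta_c$. Choose times $T$ along which $\langle h^1+\beta_ch^2\rangle_T\to H_{\beta_c}\le B$. Along them $\langle h^2\rangle_T\to0$ and $\langle G_0(X)\rangle_T\to B$. By (3.2), $\langle q(X)\rangle_T\to0$, and Lemma 2.1 gives $\langle X^2\rangle_T\to0$. ∎

When $r_0>0$, the variable $\chi=\rho^2-bw_0$ has positive mean. If $\mathbb P(\chi<0)>0$, let $\theta$ be the unique positive root of $\mathbb Ee^{-\theta\chi}=1$. Otherwise set $\theta=\infty$ and $\theta/(1+\theta)=1$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $0\le\beta<\beta_c$. As $\varepsilon\downarrow0$:*

*(i) If $r_0<0$, then*
$$
V_0(\beta)-V_\varepsilon(\beta)\sim\frac{\Lambda}{\ln^2\varepsilon},\qquad\Lambda=\frac{\pi^2\sigma^4\,|g''(w_*)|}{2b^2}.
$$

*(ii) If $r_0=0$, then $V_0(\beta)-V_\varepsilon(\beta)\asymp1/\ln^2\varepsilon$.*

*(iii) If $r_0>0$, then $V_0(\beta)-V_\varepsilon(\beta)\asymp\varepsilon^{\theta/(1+\theta)}$.*

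***Biological interpretation:*** *If the second species can invade the optimally harvested target, protecting it is cheap. If its invasion rate is negative, there are two costs. The first, $g(w_0)-B$, comes from moving the escapement until the invasion rate is zero. The second comes from keeping the resulting random walk of the log density within bounds. It is proportional to the square of the environmental variance and decays very slowly: to halve it, one must lower the floor from $\varepsilon$ to about $\varepsilon^{\sqrt2}$. Selling the second species at a subcritical price recovers none of it to leading order.*

**Example 3.1.** Let $\alpha=a=c=1$ and $\rho^1\equiv2$, and let $\rho^2$ be uniform on $[0.1,1.9]$. Then $w_0\approx0.72$ and $g(w_0)\approx1.87$. For $b=1$ we are in case (iii), with exponent about $0.70$. For $b=2$ we are in case (i), with $w_*=1/2$, $B\approx1.74$ and $\Lambda\approx0.60$.

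The proof occupies Sections 4 and 5. Put $s=1-\beta/\beta_c>0$, so that
$$
Q-\beta h^2=sQ+(1-s)(Q-\beta_ch^2).
$$
Since $H_{\beta_c}\le B$, equation (2.3) shows that every safe strategy satisfies
$$
s\liminf_T\langle Q\rangle_T\le B-H_\beta\le\limsup_T\langle Q\rangle_T.\tag{3.3}
$$
This reduces (ii) and (iii) to estimates of the average loss. The constant in (i) needs a further argument.

## 4. Positive invasion rate

We prove Theorem 3.1(iii). Here $\lambda=0$ and $Q_t=q(X_t)$.

If $\theta=\infty$, the constant escapement $(w_0-c\varepsilon/b,\varepsilon)$ can be kept forever, by (2.5) and because $f_2=e^\chi\ge1$ there. Its loss is $O(\varepsilon)$. Conversely, every $\varepsilon$-safe strategy has $Q_t\ge c_0\varepsilon$.

From now on let $\theta<\infty$ and $\bar x=\varepsilon^{\theta/(1+\theta)}$, so that $(\varepsilon/\bar x)^\theta=\bar x$.

### 4.1. A safe strategy

Let $J=2e^M$ and $\underline x=e^MC_J\varepsilon$. In a *regular* year, $X_t^2\in[\underline x,\bar x]$ and $X^1_t=w_0-cX^2_t/b\in I$. The next return of species 2 is then $X_t^2e^{\chi_{t+1}}$.

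- If this return is at least $\underline x$, the next year is regular, with $X^2=Y^2\wedge\bar x$.
- Otherwise we perform a rescue and resume regular years with $X^2=2\underline x$.

By Lemma 2.2 this strategy is feasible and $\varepsilon$-safe for small $\varepsilon$.

Growth in a regular year preserves the conditional mean of $(X^2)^{-\theta}$. Harvesting down to $\bar x$ raises this quantity by at most $\bar x^{-\theta}$. A rescue lowers it by at least $(1-2^{-\theta})\underline x^{-\theta}$. Since the quantity is bounded, the long run mean number of rescues per regular year is at most $C(\underline x/\bar x)^\theta\le C\bar x$. A rescue has loss at most $C$, and a regular year at most $C\bar x$. Hence $\limsup_T\langle Q\rangle_T\le C\bar x$.

### 4.2. The lower bound

Take any $\varepsilon$-safe strategy. For $y\in[\varepsilon,K_2]$ define
$$
W(y)=(\varepsilon/y)^\theta,\qquad \Gamma(y)=W(y)+W(y)^2+\theta\bar x\ln(y\wedge\bar x).
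$$
The function $\Gamma$ is nonincreasing, because $W(y)\ge\bar x$ for $y\le\bar x$.

Write $\ln f_2(X_t,\xi_{t+1})=\chi_{t+1}-u$, where $u=b(X_t^1-w_0)+cX_t^2$ satisfies $u^2\le CQ_t$. By Jensen's inequality, $\mathbb Ee^{-2\theta\chi}>1$. Let $W=W(X_t^2)\le1$. Using $e^z\ge1+z$, the conditional mean change of the first two terms of $\Gamma$ from $X^2_t$ to $Y^2_{t+1}$ is at least
$$
\big(\mathbb Ee^{-2\theta\chi}-1\big)W^2-C|u|W\ge-CQ_t .
$$

If $X_t^2\le e^{-M}\bar x$, the conditional mean change of the third term is
$$
\theta\bar x(r_0-u)\ge\tfrac12\theta r_0\bar x-CQ_t .
$$
Otherwise the change is at least $-\theta M\bar x$, and $\bar x\le CQ_t$, so the same lower bound holds. Harvesting cannot lower $\Gamma$, so
$$
\mathbb E[\Gamma(Y^2_{t+1})-\Gamma(Y^2_t)\mid\mathcal F_t]\ge\tfrac12\theta r_0\bar x-CQ_t .
$$
Averaging gives $\liminf_T\langle Q\rangle_T\ge c_0\bar x$. With (3.3), this proves (iii). ∎

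## 5. Nonpositive invasion rate

Let $r_0\le0$. Then $r(w_*,0)=0$, so $r(x)^2\le Cq(x)$. Put
$$
\kappa=|g''(w_*)|/b^2,\qquad L=\ln(K_2/\varepsilon),
$$
so that $\Lambda=\pi^2\kappa\sigma^4/2$. Under an $\varepsilon$-safe strategy, $Z_t$ and $\tilde Z_t$ lie in $[-L,0]$.

### 5.1. A safe strategy

**Proposition 5.1.** *There are $\varepsilon$-safe strategies with $\limsup_T\langle Q\rangle_T\le(\Lambda+o(1))L^{-2}$ as $\varepsilon\downarrow0$.*

*Proof.* Fix $\nu\in(1,2]$. Let $L_1=L-2\sqrt L$ and $k=\pi/L_1$. On $(0,L_1)$ define
$$
v(u)=\nu\sigma^2k\cot ku,\qquad D(u)=\frac{k}{\sin ku},\qquad\phi(u)=\nu\kappa\sigma^2\ln\sin ku .
$$
If $d$ is the distance from $u$ to $\{0,L_1\}$, then $1/d\le D(u)\le\pi/(2d)$. Moreover,
$$
v^2=\nu^2\sigma^4(D^2-k^2),\quad\phi'=\kappa v,\quad\phi''=-\nu\kappa\sigma^2D^2,\quad|\phi'''|\le CD^3,\quad|D'''|\le CD^4 .
$$

Let $R\ge2M$ be a large constant depending on $\nu$, and set $U=\tilde Z_t+L-\sqrt L$. In a *regular* year,
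$$
U\in[R,L_1-R],\qquad X^1_t=w_*-\frac{v(U)+cX^2_t}{b}.
$$
Then $X^2_t\le K_2e^{-\sqrt L}$, and $X_t^1\in I$ for large $R$ and $L$. Also $r(X_t)=v(U)$, so the next return has coordinate $U'=U+v(U)+\zeta_{t+1}$.

If $U'\in[R,L_1-R]$, the next year is regular and species 2 is not harvested. Otherwise we *reset*:

- If $U'>L_1-R$, we harvest down to $L_1-2R$.
- If $U'<R$, we perform a rescue with $J=e^{R+M}$ and then harvest down to $2R$.

A reset adds at most $C_R$ to the loss. The margin $\sqrt L$ makes the strategy $\varepsilon$-safe for large $L$.

We first show that resets are rare. Within distance $M$ of $U$ we have $D\le CD(U)$, so Taylor's formula gives
$$
\begin{aligned}
\mathbb E[D(U')\mid\mathcal F_t]-D(U)&=vD'+\tfrac12\sigma^2D''+O(D^4)\\
&=\sigma^2\big[(\nu-\tfrac12)k^2D-(\nu-1)D^3\big]+O(D^4),
\end{aligned}
$$
uniformly in $R$ and $L$. Since $D\le\pi/(2R)$, for large $R$ this is at most $C_\nu k^3-\frac12\sigma^2(\nu-1)D^3$. A reset lowers $D$ by at least $(1-\pi/4)/R$. Summing over the first $n$ regular years, we find that the expected sum of $D(U)^3$ and the expected number of resets are both at most $C_\nu(nk^3+1)$.

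We now bound the loss. In a regular year, Lemma 2.1 gives $q(X_t)=\frac12\kappa v^2+O(D^3)$, because $e^{-\sqrt L}\le Ck^3\le CD^3$. Therefore
$$
\begin{aligned}
q(X_t)-\big(\mathbb E[\phi(U')\mid\mathcal F_t]-\phi(U)\big)
&=\tfrac12\kappa\sigma^4\big[\nu D^2-\nu^2(D^2-k^2)\big]+O(D^3)\\
&\le\tfrac12\kappa\sigma^4\nu^2k^2+CD^3 .
\end{aligned}
$$
Resets increase $\phi$, and $\phi$ is bounded on $[R,L_1-R]$. So the expected loss over the first $n$ regular years, including resets, is at most
$$
n\big(\tfrac12\kappa\sigma^4\nu^2k^2+C_\nu k^3\big)+C_{\nu,\varepsilon}.
$$
These cover at least $n$ years, and $Q\ge0$. Let $n\to\infty$, then $L\to\infty$, and finally $\nu\downarrow1$. ∎

***Biological interpretation:*** *This strategy almost never harvests the protected species. It steers that species through small changes in the escapement of the target.*

### 5.2. A test function

For $p\in\mathbb R$ and $x\in\mathcal S$ we have
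$$
p\,r(x)-q(x)\le\frac{p^2}{2\kappa}+C|p|^3.\tag{5.1}
$$
Indeed, if the left side is nonnegative, then $r^2\le Cq$ forces $q\le Cp^2$. Hence $\Delta=O(|p|)$ and $x_2=O(p^2)$. By Lemma 2.1 the left side is then at most $-pb\Delta-\frac12\kappa b^2\Delta^2+C|p|^3$, which gives (5.1).

Fix $\eta>0$. For $k$ equal to either $\pi/(2(1+\eta)L)$ or $\pi/((1+2\eta)L)$, set
$$
\varphi(z)=\kappa\sigma^2\ln\sin\big(k(z+(1+\eta)L)\big),\qquad z\in[-L,0].
$$
This function is concave, satisfies $|\varphi^{(j)}|\le C_\eta L^{-j}$ for $j=1,2,3$, and solves
$$
\tfrac12\sigma^2\varphi''+\frac{(\varphi')^2}{2\kappa}=-\tfrac12\kappa\sigma^4k^2 .
$$
Take any $\varepsilon$-safe strategy and any $\mathcal F_t$-measurable $\omega\in[s/2,1]$. Taylor's formula and (5.1), applied with $p=\varphi'(\tilde Z_t)/\omega$, give
$$
\mathbb E[\varphi(Z_{t+1})\mid\mathcal F_t]-\varphi(\tilde Z_t)\le\omega\,q(X_t)-\tfrac12\kappa\sigma^4k^2+\frac{C_\eta}{L^2}\Big(1-\omega+\frac1L\Big).\tag{5.2}
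$$

*Proof of Theorem 3.1(ii).* Take $\omega=1$ and the first value of $k$. Then $\varphi$ is increasing, so $\varphi(\tilde Z_t)\le\varphi(Z_t)$. Averaging (5.2) gives $\liminf_T\langle Q\rangle_T\ge c_0L^{-2}$. Now use Proposition 5.1 and (3.3). ∎

### 5.3. The sharp constant

Let $r_0<0$, so that $\lambda>0$. We must rule out a gain from occasionally letting species 2 become abundant and selling it. The following lemma, proved in Appendix A, bounds the gain from one such episode.

**Lemma 5.1.** *For every sufficiently small $\delta_2>0$ there is a constant $C$, independent of $\varepsilon$, with the following property. For any $\varepsilon$-safe strategy started at $y\in\mathcal S$ with $\delta_2\le y_2\le e^M\delta_2$, and any bounded stopping time $\tau\ge1$,*
$$
\mathbb E\sum_{t<\tau}(\beta_ch_t^2-Q_t)\le C\big(1+\mathbb E|\ln Y^1_\tau|\big).
$$

*Proof of Theorem 3.1(i).* The upper bound follows from Proposition 5.1 and (3.3). For the lower bound, fix $\delta_2\le\lambda/(2\beta_c)$ as in Lemma 5.1. Take $L$ large and fix an $\varepsilon$-safe strategy. In this proof, $o(1)$ refers to $T\to\infty$ with $\varepsilon$ fixed.

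Call year $t$ *calm* if $Z_t\le-\sqrt L$ and $Y^1_t\ge w_*$. Let $\tau_0$ be the first calm year. For $j\ge1$, let $\tau_j'$ be the first year after $\tau_{j-1}$ with $Y^2\ge\delta_2$, and let $\tau_j$ be the next calm year. These times may be infinite.

We call $[\tau'_j,\tau_j)$ an *excursion*. It starts with $Y^2\in[\delta_2,e^M\delta_2]$. Let $N_T$ count the excursions that start before $T$. Put $A_t=1$ if $t<\tau_0$ or $t$ lies in an excursion, and $A_t=0$ otherwise. The process $A$ is adapted.

*Step 1: excursions are rare.* Let $\ell(z)=\ln(1-z)$ for $z\le0$. Harvesting raises $\ell$ by at most $m_t\le Q_t/\lambda$. Taylor's formula gives
$$
\mathbb E[\ell(Z_{t+1})\mid\mathcal F_t]-\ell(\tilde Z_t)\le\frac{|r(X_t)|}{1-\tilde Z_t}-\frac{\sigma^2}{2(1+M)^2(1-\tilde Z_t)^2}.
$$
Using $r^2\le Cq$, we obtain
$$
\mathbb E[\ell(Z_{t+1})-\ell(Z_t)\mid\mathcal F_t]\le CQ_t-c_0(1-\tilde Z_t)^{-2}.\tag{5.3}
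$$
In particular, $\langle(1-\tilde Z)^{-2}\rangle_T\le C\langle Q\rangle_T+o(1)$.

If $A_{t+1}=1$, then year $t+1$ is not calm. By (2.5), either $\tilde Z_t>-\sqrt L-M$ or $X_t\notin I\times(0,\delta]$. In the second case $Q_t\ge c_0$. Hence
$$
\langle A\rangle_T\le CL\langle Q\rangle_T+o(1).\tag{5.4}
$$

Now sum (5.3) over the excursion years before $T$. A completed excursion raises $\ell(Z)$ by at least $\frac12\ln L-C$. At most one excursion is incomplete, and it lowers $\ell(Z)$ by at most $C$. Thus
$$
\frac{\mathbb EN_T}{T}\le\frac{C}{\ln L}\langle Q\rangle_T+o(1).\tag{5.5}
$$

*Step 2: the revenue from species 2.* We claim that
$$
\liminf_T\frac1T\,\mathbb E\sum_{t<T\wedge\tau_0}(\beta_ch^2_t-Q_t)\le0.\tag{5.6}
$$
Follow the given strategy until $\tau_0$, and then switch to (3.1) with $G_0(w,\delta')\ge B-\eta'$. The new strategy is conserving. By (2.2) and optional stopping, its yield at price $\beta_c$ is at least $B-\eta'$ plus the left side of (5.6). This yield is at most $B$, and $\eta'>0$ is arbitrary, so (5.6) holds.

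Next apply Lemma 5.1 to each excursion, stopped at $T$ and conditioned on the past at its start. A completed excursion ends with $Y^1\in[w_*,K_1]$, and an incomplete one with $Y^1\ge\varepsilon$. The expected sum of $\beta_ch^2_t-Q_t$ over all excursion years before $T$ is therefore at most $C\,\mathbb EN_T+C_\varepsilon$. Together with (5.5) and (5.6), this shows that along a sequence $T\to\infty$,
$$
\langle\beta_cAh^2\rangle_T\le\langle AQ\rangle_T+e_L\langle Q\rangle_T+o(1),\qquad e_L=\frac C{\ln L}.
$$

If $A_t=0$, then $Y_t^2<\delta_2$, and so
$$
\beta h^2_t=\beta Y^2_t(1-e^{-m_t})\le\tfrac12\lambda m_t .
$$
Take $L$ so large that $e_L\le s/4$, and define
$$
\omega_t=(1-e_L)(1-A_t)+\tfrac s2A_t,\qquad\hat Q_t=\omega_tq(X_t)+\tfrac s4\lambda m_t\ge\tfrac s4Q_t .
$$
Along the same sequence,
$$
\begin{aligned}
\langle Q-\beta h^2\rangle_T&\ge\big\langle(1-A)\big(q(X)+\tfrac12\lambda m\big)+sAQ-e_LQ\big\rangle_T-o(1)\\
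&\ge\langle\hat Q\rangle_T-o(1).
\end{aligned}\tag{5.7}
$$

*Step 3: conclusion.* Use (5.2) with $\omega=\omega_t$ and $k=\pi/((1+2\eta)L)$. For large $L$,
$$
\varphi(\tilde Z_t)-\varphi(Z_t)\le C_\eta m_t/L\le\tfrac s4\lambda m_t .
$$
Averaging and using (5.4), we get
$$
\frac{\Lambda}{(1+2\eta)^2L^2}\le\Big(1+\frac{C_\eta}L\Big)\langle\hat Q\rangle_T+\frac{C_\eta}{L^2\ln L}+o(1).
$$
The constants do not depend on the strategy. By (2.3) and (5.7),
$$
\liminf_{\varepsilon\downarrow0}L^2\big(B-V_\varepsilon(\beta)\big)\ge\frac{\Lambda}{(1+2\eta)^2}.
$$
Letting $\eta\downarrow0$ completes the proof. ∎

## 6. Two valuable competitors

In this section we assume that
$$
b>0,\qquad\rho^1_-,\ \rho^2_->1,\qquad\operatorname{Var}\rho^1,\ \operatorname{Var}\rho^2>0.\tag{6.1}
$$
Assumption 2.1 then also holds with the species exchanged. Let $B',\lambda',\beta_c'$ be the quantities of the exchanged system, and put $\beta^c=1/\beta'_c$.

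By Proposition 3.1, $V_0(\beta)\ge\beta B'$, with equality exactly when $\beta\ge\beta^c$. It follows that $\beta_c\le B/B'\le\beta^c$. For $\beta>\beta^c$, the gap $V_0-V_\varepsilon$ is $\beta$ times the gap of the exchanged system at price $1/\beta$, which is given by Theorem 3.1. It remains to treat the prices in between.

**Theorem 6.1.** *Suppose (6.1) holds and $\beta_c<\beta<\beta^c$. There are $p>0$ and a Borel escapement function $\mathbf u$ such that the stationary strategy $X_t=\mathbf u(Y_t)$ satisfies*
$$
H_\beta=V_0(\beta),\qquad\sup_t\mathbb E\,(Y^i_t)^{-p}<\infty\quad(i=1,2).
$$
*Moreover, $V_0(\beta)-V_\varepsilon(\beta)=O(\varepsilon^{p/2}|\ln\varepsilon|)$ as $\varepsilon\downarrow0$.*

Any given $\beta>0$ lies in this window when $a$ and $b$ are small. Indeed, both single-species optimal escapements can then be reached and held together, and the yield tends to the sum of the two single-species yields as $a,b\to0$.

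*Proof.* Fix $v_0$ with $\max(B,\beta B')<v_0<V_0(\beta)$. Write $r_i(x)=\mathbb E\ln f_i(x,\xi)$ and $P\psi(x)=\mathbb E\psi(F(x,\xi))$. Lemma 2.1, applied to both systems, gives
$$
G_\beta+\lambda r_2\le B+Cx_2,\qquad G_\beta+\beta\lambda'r_1\le\beta B'+Cx_1 .
$$
Choose $\mu_2>\lambda$ and $\mu_1>\beta\lambda'$ close to these values, and choose $\eta>0$ small. Set
$$
\Phi(x)=\min_i\mu_i\ln(x_i/K_i).
$$
If $i$ attains the minimum, then $P\Phi(x)-\Phi(x)\le\mu_ir_i(x)$. Hence, for a large $R$,
$$
G_\beta+j(P\Phi-\Phi)\le v_0\quad\text{on }\{\Phi\le-R\},\qquad j\in\{1,1+\eta\}.\tag{6.2}
$$

Put $\Psi=(1+\eta)(\Phi+R)$. In Appendix B we construct a number $v\ge V_0(\beta)$ and a nondecreasing function $\psi\le\Psi\wedge0$, Lipschitz in logarithmic coordinates, that solve the optimality equation
$$
\psi(y)+v=\max_{0<x\le y}\big(G_\beta+P\psi\big)(x),\qquad y\in\mathcal S.\tag{6.3}
$$
The sets of maximizers are compact and have a closed graph, so there is a Borel maximizer $\mathbf u(y)$.

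*Persistence.* We use a drift argument in the manner of Hajek (1982). Let
$$
W=\Phi-\psi\ge-\eta\Phi-(1+\eta)R .
$$
The point $x=\mathbf u(y)$ is also an admissible escapement for the return $x$. By (6.3) and monotonicity, $\psi(x)=\psi(y)$. Hence $W(x)\le W(y)$ and $P\psi(x)-\psi(x)=v-G_\beta(x)$.

If $\Phi(x)\le-R$, then (6.2) gives $PW(x)-W(x)\le v_0-v<0$. Otherwise $W(x)\le C$. In both cases $|W(F(x,\xi))-W(x)|\le C$. So for a small $p_0>0$,
$$
\mathbb E\big[e^{p_0W(Y_{t+1})}\mid\mathcal F_t\big]\le(1-c_0)e^{p_0W(Y_t)}+C .
$$
This proves the moment bound with $p=p_0\eta\min_i\mu_i$, uniformly for initial states in compact subsets of $\mathcal S$. In particular, the strategy is conserving.

*Optimality.* By (6.3) and $\psi\le0$,
$$
\mathbb E\sum_{t<n}G_\beta(X_t)\ge nv+\psi(Y_0).\tag{6.4}
$$
Therefore $H_\beta\ge v\ge V_0(\beta)$, and equality holds throughout.

*The floor.* Choose $x^\circ=(\delta^\circ,\delta^\circ)\le Y_0$, with $\delta^\circ\le1$, so small that $f_1,f_2\ge e$ for $x\le x^\circ$. For small $\varepsilon$, the rule $X=Y\wedge x^\circ$ leads safely from any $Y\ge(\varepsilon,\varepsilon)$ to $Y\ge x^\circ$ within $n'=\lceil|\ln\varepsilon|\rceil$ years.

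Divide time into blocks of length $n+n'$. In each block, follow $\mathbf u$ for $n$ years, stopping early if it prescribes an escapement below $e^M\varepsilon$. Use $Y\wedge x^\circ$ for the rest of the block. This strategy is $\varepsilon$-safe, and every block starts from $Y\ge x^\circ$.

Under $\mathbf u$, the event $X_t^i<e^M\varepsilon$ implies $Y^i_{t+1}<e^{2M}\varepsilon$. By the moment bound, an early stop has probability at most $Cn\varepsilon^p$. By (6.4), the expected sum of $G_\beta$ over a block is at least $nv-Cn^2\varepsilon^p-Cn'$. Taking $n=\lceil\varepsilon^{-p/2}\rceil$ completes the proof. ∎

***Biological interpretation:*** *Between the critical prices, a mixed fishery is strictly more profitable than any conserving one built on a single species. The best conserving strategy then pushes a rare species back up quickly, because it is worth having. A low floor is seldom reached and costs little.*

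## References

Benaïm, M. & Schreiber, S. J. (2019), 'Persistence and extinction for stochastic ecological models with internal and external variables', *J. Math. Biol.* **79**, 393–431.

Berry, R. A. & Gallager, R. G. (2002), 'Communication over fading channels with delay constraints', *IEEE Trans. Inform. Theory* **48**, 1135–1149.

Brunet, É. & Derrida, B. (1997), 'Shift in the velocity of a front due to a cutoff', *Phys. Rev. E* **56**, 2597–2604.

De Lara, M., Ocaña, E., Oliveros-Ramos, R. & Tam, J. (2012), 'Ecosystem viable yields', *Environ. Model. Assess.* **17**; arXiv:1104.4266.

Hajek, B. (1982), 'Hitting-time and occupation-time bounds implied by drift analysis with applications', *Adv. Appl. Probab.* **14**, 502–525.

Hening, A. (2021), 'Coexistence, extinction, and optimal harvesting in discrete-time stochastic population models', *J. Nonlinear Sci.* **31**; arXiv:1911.08398.

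Hening, A., Tran, K. Q., Phan, T. T. & Yin, G. (2019), 'Harvesting of interacting stochastic populations', *J. Math. Biol.* **79**; arXiv:1810.05609.

Hilborn, R., Stewart, I. J., Branch, T. A. & Jensen, O. P. (2012), 'Defining trade-offs among conservation, profitability, and food security in the California Current bottom-trawl fishery', *Conserv. Biol.* **26**.

Knight, F. B. (1969), 'Brownian local times and taboo processes', *Trans. Amer. Math. Soc.* **143**, 173–185.

Matsuda, H. & Abrams, P. A. (2006), 'Maximal yields from multispecies fisheries systems: rules for systems with multiple trophic levels', *Ecol. Appl.* **16**, 225–237.

Mendelssohn, R. (1980), 'Managing stochastic multispecies models', *Math. Biosci.* **49**.

Nguyen, D. H. & Yin, G. (2017), 'Long-run average sustainable harvesting policies: near optimality', arXiv:1710.02890.

Reed, W. J. (1978), 'The steady state of a stochastic harvesting model', *Math. Biosci.* **41**, 273–307.

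Reed, W. J. (1979), 'Optimal escapement levels in stochastic and deterministic harvesting models', *J. Environ. Econ. Manag.* **6**, 350–363.

Schreiber, S. J., Benaïm, M. & Atchadé, K. A. S. (2011), 'Persistence in fluctuating environments', *J. Math. Biol.* **62**, 655–683.

Srivastava, R. & Koksal, C. E. (2013), 'Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage', *IEEE/ACM Trans. Netw.* **21**; arXiv:1009.0569.

## Appendix A. The gain from one excursion

We prove Lemma 5.1. The idea is that an episode with a large gain could be repeated forever, which would contradict $V_0(\beta_c)=B$.

Let $x$ be the first escapement of the given strategy. It may not be reachable with certainty, so we replace it by
$$
x'=\begin{cases}x&\text{if }x_1\le\hat w,\\(1/\alpha,\ e^{2M}x_2)&\text{if }x_1>\hat w.\end{cases}
$$
For small $\delta_2$ we have $x'\le(\hat w,\delta_1)$ and $F(x',\xi)\ge F(x,\xi)$. In the second coordinate this follows from $|\ln f_2|\le M$. In the first coordinate, for $x_1>\hat w$, it follows from
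$$
x_1e^{-\alpha x_1}\le\hat we^{-\alpha\hat w}\le(e\alpha)^{-1}\exp(-ae^{3M}\delta_2),
$$
where the last inequality holds for small $\delta_2$ because $\hat w>1/\alpha$.

Fix $\delta_3\in(0,\delta_1]$ such that $w_*-(\eta+cz)/b\in I$ for all $\eta,z\in[0,\delta_3]$. From a return of at least $(\hat w,\delta_1)$, run the following cycle.

1. **Copy the episode.** Use $x'$, and then $X_1,\dots,X_{\tau-1}$. The returns differ from the original ones only at times $0$ and $1$, and the final return is at least $Y_\tau$. The value of $m_0$ increases by at most $\ln(K_2/\delta_2)$, and that of $m_1$ by at most $4M$. So the sum of $\beta_ch^2-Q$ decreases by at most $C$.

2. **Rebuild species 1.** Hold at $\hat w$ until $Y^1\ge\hat w$. The loss is at most $C(1+|\ln Y^1_\tau|)$. Afterwards $|Z|\le C_\varepsilon$.

3. **Let species 2 drift up.** Put $\eta=\delta_3\wedge C_\varepsilon^{-1}$. While $Y^2<\delta_3$, use $X^2=Y^2$ and $X^1=w_*-(\eta+cY^2)/b$. Then $Z\le0$ is a random walk with steps $\zeta+\eta$, so this phase has mean length at most $C_\varepsilon/\eta$. Its annual loss is at most $C(\eta^2+Y^2_t)$. The conditional mean of $Y^2$ grows each year by a factor at least $\mathbb Ee^\zeta>1$, and $Y^2\le K_2$. By optional stopping, $\mathbb E\sum Y^2_t\le K_2/(\mathbb Ee^\zeta-1)$. The mean loss of the phase is therefore at most $C$, independently of $\varepsilon$.

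4. **Close the cycle.** Perform a rescue with $J=\delta_1/\delta_3$. Its loss is at most $C$, and it ends with $Y\ge(\hat w,\delta_1)$.

Starting from $Y_0$, reach $Y\ge(\hat w,\delta_1)$ and repeat this cycle forever. The escapement sequences of the cycles are i.i.d., with finite mean length. Within a cycle, $|\ln Y^i|$ is at most $C_\varepsilon$ times the length of that cycle. Hence $t^{-1}\ln Y^i_t\to0$ almost surely, and the strategy is conserving. Since $Z$ has bounded increments, (2.3) applies.

The sum of $\beta_ch^2-Q$ over a cycle is bounded below by a function of that cycle's environment whose mean is at least
$$
\mathbb E\sum_{t<\tau}(\beta_ch^2_t-Q_t)-C\big(1+\mathbb E|\ln Y^1_\tau|\big).
$$
If this were positive, the renewal reward theorem and (2.3) would give $H_{\beta_c}>B$. This contradicts Proposition 3.1. ∎

## Appendix B. The optimality equation

We construct the pair $(v,\psi)$ used in (6.3). Let $K=(K_1,K_2)$ and
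$$
\mathcal T\psi(y)=\sup_{0<x\le y}(G_\beta+P\psi)(x).
$$
For $N>0$, let $\mathcal L$ be the set of nondecreasing functions on $\mathcal S$ such that
$$
\psi(\nu y)\ge\psi(y)+N\ln\nu\qquad(y\in\mathcal S,\ 0<\nu\le1).
$$
These functions are $N$-Lipschitz for the maximum norm in logarithmic coordinates. The set $\mathcal L$ is closed under minima, and it contains $\Psi$ when $N$ is large.

*Step 1: $\mathcal T$ preserves $\mathcal L$ for large $N$.* Scaling both competitors down raises their per-capita growth. Precisely, let $d=\min\{\alpha,a,b,c,1/(K_1+K_2)\}$. Then
$$
F(\nu x,\xi)\ge\nu'F(x,\xi),\qquad\nu'=\nu e^{d(1-\nu)(x_1+x_2)}\le\nu e^{1-\nu}\le1 .
$$
For $\psi\in\mathcal L$ this gives
$$
P\psi(\nu x)\ge P\psi(x)+N\ln\nu+Nd(1-\nu)(x_1+x_2).
$$
Since $G_\beta$ is Lipschitz, $G_\beta(\nu x)\ge G_\beta(x)-C(1-\nu)(x_1+x_2)$. Adding the two inequalities shows that $\mathcal T\psi\in\mathcal L$ once $Nd\ge C$.

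*Step 2: a fixed point.* The set
$$
\mathcal C=\{\psi\in\mathcal L:\ \psi(K)=0,\ \psi\le\Psi\}
$$
contains $\Psi\wedge0$. It is convex, and it is compact for locally uniform convergence by the Arzelà–Ascoli theorem.

For $\psi\in\mathcal C$ we have $P\psi\le\Psi+NM$, which tends to $-\infty$ near the axes. The supremum defining $\mathcal T\psi(y)$ is therefore attained in a compact subset of $\mathcal S$ that depends only on $y$. It follows that
$$
\psi\mapsto\big(\mathcal T\psi-\mathcal T\psi(K)\big)\wedge\Psi
$$
is a continuous map of $\mathcal C$ into itself. The Schauder–Tychonoff theorem gives $\psi\in\mathcal C$ with $\psi=(\mathcal T\psi-v)\wedge\Psi$, where $v=\mathcal T\psi(K)$.

*Step 3: the truncation by $\Psi$ is inactive.* Let $\hat v=\max(v,v_0)$. If $\Phi(y)>-R$, then $\mathcal T\psi(y)-\hat v\le0\le\Psi(y)$. If $\Phi(y)\le-R$, then (6.2) gives, for every $x\le y$,
$$
(G_\beta+P\psi)(x)\le(G_\beta+P\Psi)(x)\le v_0+\Psi(y).
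$$
In both cases $\mathcal T\psi(y)-\hat v\le\Psi(y)$. Hence
$$
\mathcal T\psi-\hat v\le\psi\le\mathcal T\psi-v.\tag{B.1}
$$

In particular, $G_\beta\le\hat v-(P\psi-\psi)$. For a conserving strategy, the average
$$
\frac1T\sum_{t<T}\big(\psi(Y_{t+1})-\psi(X_t)\big)
$$
is bounded by $NM$ in absolute value. It is at least $(\psi(Y_T)-\psi(Y_0))/T$, which tends to $0$ in probability. Thus $\liminf_T\langle(P\psi-\psi)(X)\rangle_T\ge0$, and $H_\beta\le\hat v$.

It follows that $\hat v\ge V_0(\beta)>v_0$, so $\hat v=v$. Now (B.1) is exactly (6.3), and $v\ge V_0(\beta)$. ∎
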